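# Nonlinear stability of stationary states in a spiking neural field beyond Lorentzian heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the thermodynamic limit of a ring of quadratic integrate-and-fire (QIF) neurons with instantaneous synapses and an even, Lipschitz connectivity kernel. For Lorentzian heterogeneity, Esnaola-Acebes, Roxin, Avitabile and Montbrió computed the eigenvalues of the spatially homogeneous state within the Ott–Antonsen reduction. We allow any positive, sufficiently smooth density of input currents with tails $O(|\eta|^{-p})$, $p>3/2$, and matching decay of its derivatives. We treat both homogeneous and bump states, and a class of initial conditions that is not confined to the Ott–Antonsen manifold. We prove that solutions exist for all time and asymptotically obey a closed neural field equation with memory. No stationary state has an oscillatory linear instability. Apart from marginal cases, a stationary state is nonlinearly stable, up to rotation, exactly when it is linearly stable in the Wilson–Cowan model with the same transfer function. Small perturbations decay algebraically for smooth data and exponentially for analytic data. Finally, we show that the common decay rate of the Lorentzian oscillation modes does not persist for Gaussian heterogeneity.

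## I. Introduction

Neural field models (NFMs) describe cortical tissue by a firing rate that depends on position and time [1,2]. The classical models are phenomenological, so it is natural to ask which of their predictions hold for spiking neurons. For QIF neurons with Lorentzian input currents, the Ott–Antonsen theory [3] gives an exact description in terms of the firing rate and the mean voltage [4,5].

Esnaola-Acebes *et al.* [6] used this description, the QIF-NFM, to study a ring network. Their main result is the spectrum of the spatially homogeneous state (SHS). With time measured in membrane time constants, it reads

$$
\lambda_{K\pm}=-\frac{\Delta}{\pi R_*}\pm\sqrt{2R_*J_K-4\pi^2R_*^2}.\tag{1}
$$

Here $R_*$ is the stationary rate, $\Delta$ is the half-width of the Lorentzian, and $J_K$ is the $K$th Fourier coefficient of the connectivity. Equation (1) locates the Turing instability and shows that all oscillatory modes decay at one rate. Bump states and Gaussian heterogeneity were examined numerically.

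Later work has extended this picture. For Lorentzian currents, Schmidt and Avitabile [7] related the stationary states to those of Amari's equation, and noted that a single population has no oscillatory bifurcations. Omel'chenko and Laing [8] analyzed the linear stability of patterns in related rings. Attraction to the reduced manifold was studied in [9]. It was established for globally coupled Lorentzian populations in [10], for data analytic in a half-plane.

For other distributions, there are linear analyses of asynchronous states [11], reductions for rational densities, and approximations by such densities [12–15]. Pietras and Montbrió [14] found that different distributions usually give similar dynamics in the absence of gap junctions. To our knowledge, no nonlinear stability theorem is available for the unreduced network with a general distribution, even for the SHS.

Here we prove such a theorem, for homogeneous and bump states alike. We assume instantaneous synapses, an even kernel, and a positive, regular density of currents (Sec. II). We first replace the QIF-NFM by a closed equation with fading memory (Theorem 1). We then count the unstable modes of every stationary state (Theorem 2), and show that this count decides nonlinear stability outside marginal cases (Theorem 3). Proposition 4 describes how the decay rate in Eq. (1) changes for bumps and for other analytic distributions.

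The damping mechanism is Landau damping. Its treatment through a Volterra equation is modeled on work on plasmas [16,17], on stochastic neurons [18], and above all on partially locked states of the Kuramoto model [19,20]. Those theorems do not cover our network, in which deterministic neurons interact through a boundary flux. To control that flux we combine two classical tools of spectral theory: Weyl's solution of a Schrödinger equation [21] and almost analytic extensions [22].

## II. Ring networks of QIF neurons with general heterogeneity

A neuron at position $\phi\in[-\pi,\pi)$ with constant current $\eta$ obeys

$$
\dot v=v^2+\eta+I(\phi,t).\tag{2}
$$

It spikes when $v$ reaches $+\infty$ and continues from $-\infty$, so that $\theta=2\arctan v$ moves on a circle. At each position, the pair $(\eta,v)$ has initial law $f_0(\phi)$, which Eq. (2) transports to $f(\phi,t)$. The firing rate $R(\phi,t)$ is the density in $t$ of the expected number of spikes. The input is

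$$
I=\mathcal JR+P,\qquad (\mathcal JR)(\phi)=\frac1{2\pi}\int_{-\pi}^{\pi}J(\phi-\phi')R(\phi')\,d\phi'.\tag{3}
$$

The kernel $J(\phi)=J_0+2\sum_{K\ge1}J_K\cos K\phi$ is real, even and Lipschitz. This is the effective one-population network of [6].

Let $X$ be the space of continuous functions on the ring, and let $\|\cdot\|$ denote the supremum over $\phi$. The stimulus $P:[0,\infty)\to X$ is bounded and continuous. A *solution* is a continuous $X$-valued input $I$ satisfying Eq. (3).

**Heterogeneity.** Fix $p>3/2$ and an integer $n\ge1$, and write $\langle\xi\rangle=(1+\xi^2)^{1/2}$. For functions of the current we use one of two norms:

- In the *smooth case*, $\|m\|_H=\max_{j\le N}\sup_\xi\langle\xi\rangle^{p+j}|m^{(j)}(\xi)|$, where $N=n+40$.
- In the *analytic case*, $m$ extends holomorphically to $|\operatorname{Im}\eta|<\sigma_0\langle\operatorname{Re}\eta\rangle$ for a fixed $\sigma_0\in(0,1]$, and $\|m\|_H$ is the supremum of $\langle\operatorname{Re}\eta\rangle^p|m(\eta)|$ there.

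Throughout, the currents have a probability density $g$, independent of $\phi$, with

$$
g>0\ \text{ on }\mathbb R,\qquad \|g\|_H<\infty .
$$

No symmetry or unimodality is assumed. Lorentzian, Gaussian and finite mixtures of these densities belong to the analytic case. Decay in time is measured by

$$
\rho_j(t)=e^{-\gamma t}(1+t)^{-j}.
$$

In the smooth case $\gamma=0$. In the analytic case each result holds for a sufficiently small $\gamma>0$.

**Initial conditions.** For $\operatorname{Re}w\ge0$, let $\mathcal L_w$ be the Lorentzian voltage law with center $\operatorname{Im}w$ and half-width $\operatorname{Re}w$. It is a Dirac mass when $\operatorname{Re}w=0$. By [4], if $\operatorname{Re}w(0)>0$, then Eq. (2) carries $\mathcal L_{w(0)}$ to $\mathcal L_{w(t)}$ with spike flux $\operatorname{Re}w(t)/\pi$, where

$$
\dot w=i(\eta+I-w^2).\tag{4}
$$

We also use this equation for complex currents in the region

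$$
\mathcal S=\{\eta=\xi-i\beta:\ 0<\beta<\langle\xi\rangle\},\qquad \kappa=\langle\xi\rangle^{1/2},\qquad \sigma=\beta/\langle\xi\rangle .
$$

A *profile* is a measurable function $w(\phi,\eta)$, holomorphic in $\eta\in\mathcal S$, with

$$
\operatorname{Re}w\ge0,\qquad [w]:=\sup_{\phi,\eta}\sigma^4\kappa^{-1}|w|<\infty .
$$

By Fatou's theorem it has boundary values at almost every real $\eta$. We call $f_0\ge0$ *admissible* if it is a measurable superposition

$$
f_0(\phi)=\int m_\alpha(\phi,\eta)\,d\eta\;\mathcal L_{w_\alpha(\phi,\eta)}(dv)\;\nu(d\alpha),\qquad \int m_\alpha\,d\nu=g,\tag{5}
$$

where $\nu$ is a positive measure, the $w_\alpha$ are profiles, and the real weights $m_\alpha$ satisfy

$$
\|f_0\|:=\int\|m_\alpha\|_H(1+[w_\alpha])^6\,d\nu<\infty .
$$

The weights may change sign, and their norms include a supremum over $\phi$. We regard the representation (5) as part of the datum. The class contains:

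1. the stationary states defined below, and all states reached from them under a bounded input;
2. the laws $g(\eta)d\eta\,\nu(dv)$, for any voltage law $\nu$ with a finite sixth moment (take $w_\alpha=i\alpha$);
3. every density in $(\eta,\theta)$ with marginal $g$ whose $\theta$-derivatives up to order nine are bounded in $\|\cdot\|_H$.

Items 1 and 3 are verified in Appendix A.

For a time-independent input $I_*\in X$, put $w_*=\sqrt{\eta+I_*}$, with $\operatorname{Re}w_*>0$ in $\mathcal S$. The law $f_*=g\,d\eta\,\mathcal L_{w_*}$ is invariant under Eq. (2). In it, the oscillatory neurons fire asynchronously and the excitable ones sit at their stable rest points. We measure the size of a perturbation of $f_*$ by

$$
d(f_0,I_*)=\int\|m_\alpha\|_H(1+[w_\alpha])^3\,[w_\alpha-w_*]\,d\nu.\tag{6}
$$

This is small after a weak pulse, as used in [6]. It is also small when a small fraction of the neurons is placed in any fixed admissible state.

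## III. Neural field model with memory

### A. Closed equation for the firing rate

Given a bounded input history and $\eta\in\mathcal S$, Eq. (4) has exactly one solution $w^I(t,\eta)$ whose real part is nonnegative throughout the past. Up to normalization, it is the Weyl function of $-\partial_t^2-I$ on $(-\infty,t)$. Define

$$
F[I](t)=\frac1\pi\operatorname{Re}\int_{\mathcal S}w^I(t,\eta)\,d\mu_g(\eta).\tag{7}
$$

The complex measure $\mu_g$ is constructed explicitly in Appendix A. It plays the role that the residue at $\bar\eta-i\Delta$ plays for a Lorentzian centered at $\bar\eta$.

**Theorem 1.** *Under the assumptions of Sec. II, every admissible $f_0$ gives a unique solution for all $t\ge0$, and its firing rate is bounded. Choose any $I_*\in X$ and set $I(t)=I_*$ for $t<0$. Then*

$$
\|R(t)-F[I](t)\|\le C\,d(f_0,I_*)\,\rho_{n+1}(t).\tag{8}
$$

*The constants $C$ and $\gamma$ depend only on $g$, $J$, the choice of $\|\cdot\|_H$, and bounds for $P$ and $I_*$.*

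No smallness is required. Every admissible solution therefore obeys the closed NFM $R=F[\mathcal JR+P]$ up to a decaying error. The proof is in Appendix A.

### B. Stationary states and their linear stability

We call $f_*$, or its input $I_*$, a *stationary state* when

$$
I_*=\mathcal JR_*,\qquad R_*=\Phi(I_*),\qquad \Phi(I)=\frac1\pi\int_0^\infty\sqrt E\,g(E-I)\,dE.\tag{9}
$$

It is an SHS if $I_*$ is constant, and a *bump* otherwise. These rates are also the equilibria of the Wilson–Cowan model $\partial_tR=-R+\Phi(\mathcal JR)$. The linearization of that model is similar to $\mathcal A-1$, where

$$
\mathcal A=\Phi'(I_*)^{1/2}\,\mathcal J\,\Phi'(I_*)^{1/2}
$$

is compact and self-adjoint on $L^2$. For a bump, rotation symmetry forces $\mathcal A$ to have the eigenvalue $1$.

In the spiking network, the linearization of $F$ at $I_*$ is convolution in time with

$$
G(t)=\frac1\pi\int_0^\infty g(E-I_*)\sin(2\sqrt E\,t)\,dE.\tag{10}
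$$

Its Laplace transform is

$$
\chi_\lambda(\phi)=\frac2\pi\int_0^\infty\frac{\sqrt E\,g(E-I_*(\phi))}{\lambda^2+4E}\,dE,\qquad\operatorname{Re}\lambda>0,\tag{11}
$$

which extends continuously to the imaginary axis. We call $\lambda$ a *characteristic root* if $D(\lambda)=1-\mathcal J\chi_\lambda$ has a nonzero kernel. Its multiplicity is the dimension of that kernel.

For an SHS, the roots solve $J_K\chi_\lambda=1$. For a Lorentzian $g$, a residue calculation gives

$$
\chi_\lambda=\frac{2R_*}{\left(\lambda+\Delta/(\pi R_*)\right)^2+4\pi^2R_*^2},
$$

and we recover Eq. (1).

**Theorem 2.** *Under the assumptions of Sec. II, the following hold at every stationary state. All characteristic roots with $\operatorname{Re}\lambda\ge0$ are real. The number of positive roots equals the number of eigenvalues of $\mathcal A$ greater than $1$, both counted with multiplicity. Zero is a root exactly when $1$ is an eigenvalue of $\mathcal A$.*

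The proof is in Appendix B. In particular, no pair of complex roots can cross the imaginary axis.

Positivity of $g$ cannot simply be dropped. Suppose that $g$ vanishes above some current, and consider an SHS with $R_*>0$. For large $\omega$, the value $\chi_{i\omega}$ is then real and negative, and it tends to zero. Every sufficiently negative $J_K$, $K\ge1$, therefore produces an undamped linear mode.

### C. Turing boundary and nonlinear stability

We call a stationary state *rate-stable* if all eigenvalues of $\mathcal A$ are less than $1$, except, for a bump, a simple eigenvalue $1$. We call it *rate-unstable* if some eigenvalue exceeds $1$. Write $I_\vartheta(\phi)=I_*(\phi+\vartheta)$.

**Theorem 3.** *Under the assumptions of Sec. II, let $I_*$ be a stationary state.*

*(a) If it is rate-stable, there are $\varepsilon_0,C>0$ with the following property. Whenever $f_0$ is admissible and*

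$$
\varepsilon:=d(f_0,I_*)+\sup_{t\ge0}\frac{\|P(t)\|}{\rho_{n+1}(t)}\le\varepsilon_0,
$$

*there is an angle $\vartheta$, with $|\vartheta|\le C\varepsilon$, such that*

$$
\|I(t)-I_\vartheta\|+\|R(t)-\Phi(I_\vartheta)\|\le C\varepsilon\,\rho_n(t)\qquad(t\ge0).\tag{12}
$$

*Moreover, for every $\phi$, the law $f(\phi,t)$ converges weakly to the stationary law with input $I_\vartheta(\phi)$.*

*(b) If it is rate-stable and $P=0$, then for every $L$ there is $\delta>0$ such that the following holds. Any solution with $\|f_0\|\le L$ that satisfies $\|I(t)-I_*\|\le\delta$ on some time interval of length $1/\delta$ converges to a rotation of the stationary state.*

*(c) If it is rate-unstable and $P=0$, there are $\delta>0$ and admissible data with arbitrarily small $d(f_0,I_*)$ whose solutions satisfy $\inf_\vartheta\|I(t)-I_\vartheta\|\ge\delta$ at some later time.*

The proof is in Appendix C. For an SHS, the eigenvalues of $\mathcal A$ are $J_K\Phi'(I_*)$. The nonlinear stability boundary is thus reached when the largest $J_K$ equals

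$$
J^T=\frac1{\Phi'(I_*)}=2\pi\left(\int_0^\infty\frac{g(E-I_*)}{\sqrt E}\,dE\right)^{-1}.\tag{13}
$$

For a Lorentzian with $J_0=0$, this is the Turing boundary of [6].

Rate-stable bumps exist for every density $g$ that we consider. Take $J=2J_1\cos\phi$ and put

$$
k(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(a\cos\phi)\cos\phi\,d\phi .
$$

The input $a\cos\phi$, $a>0$, is stationary when $k(a)/a=1/(2J_1)$. The nonzero eigenvalues of $\mathcal A$ are then $1$ and $2J_1k'(a)$. The ratio $k(a)/a$ tends to $\Phi'(0)/2$ as $a\to0$ and to $0$ as $a\to\infty$. By Sard's theorem, for almost every $J_1>1/\Phi'(0)$ its derivative is negative at the largest solution $a$. This says that $2J_1k'(a)<1$.

### D. Decay rates of the oscillatory modes

The stability criterion has the same form for all these states and distributions. The common decay rate in Eq. (1) is more special.

**Proposition 4.** *(a) Consider any stationary state of the Lorentzian QIF-NFM*

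$$
\partial_tR=\Delta/\pi+2RV,\qquad \partial_tV=V^2+\bar\eta-\pi^2R^2+\mathcal JR.
$$

*Let $\lambda$ be a nonreal eigenvalue of its linearization, and let $u$ be the rate component of an eigenfunction. Then*

$$
-\operatorname{Re}\lambda=\frac\Delta\pi\,\frac{\int|u|^2R_*^{-2}\,d\phi}{\int|u|^2R_*^{-1}\,d\phi}\in\left[\frac{\Delta}{\pi\max R_*},\frac{\Delta}{\pi\min R_*}\right].\tag{14}
$$

*(b) In the analytic case, fix an SHS and a wavenumber $K\ge1$, and let $J_K\to-\infty$. The analytic continuation of $J_K\chi_\lambda=1$ has a root*

$$
\lambda=i\omega-(1+o(1))\,\frac{\omega^4}{16R_*}\,g\!\left(\frac{\omega^2}4-I_*\right),\tag{15}
$$

*where $\omega>0$ satisfies $J_K\operatorname{Re}\chi_{i\omega}=1$ and $\omega^2\sim2R_*|J_K|$.*

The proof is in Appendix D. For the Lorentzian tail $g\sim\Delta/(\pi\eta^2)$, Eq. (15) gives the rate $\Delta/(\pi R_*)$ of Eq. (1). For a Gaussian of variance $s_0^2$, it gives

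$$
-\operatorname{Re}\lambda=\exp\!\left[-(1+o(1))\,\frac{R_*^2J_K^2}{8s_0^2}\right].
$$

Strongly inhibitory modes of a Gaussian network are therefore damped arbitrarily weakly.

## IV. Conclusions

With instantaneous, symmetric coupling and a positive, regular density of currents, the Wilson–Cowan model predicts correctly which nonmarginal stationary states of the QIF ring are stable. This holds nonlinearly, for bumps as well as homogeneous states, and for admissible perturbations that leave the Ott–Antonsen manifold. The damping of the transient oscillations, in contrast, depends strongly on the tail of the distribution.

Our results concern the thermodynamic limit. They do not decide marginal cases, and we have not optimized the number of derivatives $N$ or the rate $\gamma$. Synaptic kinetics, delays and asymmetric kernels fall outside the argument for Theorem 2.

## Appendix A: Derivation of the neural field model with memory

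### Estimates for a single complex current

Fix $\phi$ and $\eta\in\mathcal S$. Suppose the real input satisfies $\int_t^{t+1}|I|\le M$ for all $t$. Positive constants $c,C$ may depend on $M$, but not on $\eta$.

**Lemma 1.** *If $\operatorname{Re}w(t_0)\ge0$, the solution of Eq. (4) exists for all $t\ge t_0$ and has $\operatorname{Re}w\ge0$. Put $\psi(t)=\exp(i\int_{t_0}^tw)$ and $B=(1+|w(t_0)|/\kappa)^3$. For $t_0\le s\le t$,*

$$
|w(t)|\le CB\,\frac\kappa\sigma,\qquad \left|\frac{\psi(s)}{\psi(t)}\right|\le CB\,\sigma^{-3/2}e^{-c\sigma(t-s)}.\tag{A1}
$$

*When $t\ge t_0+1$, one may replace $B$ by $1$.*

*Proof.* Define $\psi$ first by $\ddot\psi+(\eta+I)\psi=0$, with $\psi(t_0)=1$ and $\dot\psi(t_0)=iw(t_0)$. Then $w=-i\dot\psi/\psi$ as long as $\psi\ne0$.

Let primes denote derivatives in $x=\kappa(t-t_0)$. Then $\psi''=-a\psi$, where $a=(\eta+I)/\kappa^2$. We have $\operatorname{Im}a=-\sigma$, and $\int_U|a|\,dx\le M+2$ on every unit interval $U$. Put

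$$
Y=(\psi,\psi'),\qquad q=\operatorname{Im}(\bar\psi\psi')=|\psi|^2\operatorname{Re}w/\kappa .
$$

Since $q'=\sigma|\psi|^2$ and $q(0)\ge0$, we have $0\le q\le|\psi||Y|$.

Gronwall's inequality gives $\max_U|Y|\le C\min_U|Y|$. Let $h=\max_U|\psi|$. The mean of $\psi'$ on $U$ has modulus at most $2h$, and its oscillation is at most $(M+2)h$. Hence $|\psi'|\le(M+4)h$ on $U$, and $|\psi|\ge h/2$ on a subinterval of length $1/(2M+8)$. Therefore

$$
q(x+1)-q(x)\ge c\sigma\max_{[x,x+1]}|Y|^2.\tag{A2}
$$

For $x\ge1$ this gives $q\ge c\sigma|Y|^2$, and so $|\psi|\ge c\sigma|Y|$.

For $0\le x\le1$ we have $|Y|\le CB^{1/3}$, with $C\ge1$. Thus $|\psi|\ge1/2$ up to $x_1=1/(2CB^{1/3})$. On $[x_1,1]$ we have $q\ge\sigma x_1/4\ge c\sigma|Y|^2/B$. In all cases $|\psi|\ge c\sigma|Y|/B$. This proves global existence and the first bound.

Since $q\le|Y|^2$, Eq. (A2) gives both $q(x+1)\ge(1+c\sigma)q(x)$ and $q(x+1)\ge c\sigma|Y(x)|^2$. Iterating, and using Gronwall's inequality when $x_2-x<1$, we obtain

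$$
|Y(x_2)|^2\ge c\sigma e^{c\sigma(x_2-x)}|Y(x)|^2\qquad(x_2\ge x\ge0).
$$

Together with the lower bound on $|\psi|$ and $\kappa\ge1$, this proves the second bound. ∎

Subtracting Eq. (4) for two solutions with inputs $I_1,I_2$ gives

$$
(w_1-w_2)(t)=\mathcal E(t,t_0)(w_1-w_2)(t_0)+i\int_{t_0}^t\mathcal E(t,s)(I_1-I_2)(s)\,ds,\tag{A3}
$$

where, by Lemma 1,

$$
\mathcal E(t,s)=\frac{\psi_1(s)\psi_2(s)}{\psi_1(t)\psi_2(t)},\qquad |\mathcal E(t,s)|\le CB_1B_2\,\sigma^{-3}e^{-c\sigma(t-s)}.
$$

It follows that the solutions with $w(t_0)=0$ converge as $t_0\to-\infty$, locally uniformly in $\eta$. Their limit is $w^I$. It is holomorphic in $\eta$ and obeys Eq. (A1) with $B=1$. Equation (A3) also proves its uniqueness, so $w^I=w_*$ for a constant input. Finally,

$$
[w^I(t)]\le C,\qquad [w^I(t)-w_*]\le C\sup_{s\le t}\|I(s)-I_*\|.\tag{A4}
$$

### Averaging over the currents

Let $\zeta$ be a smooth cutoff, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Following [22], extend a weight $m$ to $\mathcal S$ by

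$$
\tilde m(\xi-i\beta)=\zeta(\sigma)\sum_{j<N}\frac{m^{(j)}(\xi)(-i\beta)^j}{j!}.
$$

In the analytic case use $\tilde m=\zeta(\sigma/\sigma_0)\,m$ instead. Set $d\mu_m=-2i\,\bar\partial\tilde m\,d\xi\,d\beta$, where $\bar\partial=\partial/\partial\bar\eta$ is the Cauchy–Riemann operator. This measure is linear in $m$.

The Taylor sum telescopes under $\bar\partial$, so

$$
|d\mu_m|\le C\|m\|_H\langle\xi\rangle^{-p}\sigma^{N-1}\,d\xi\,d\sigma .
$$

In the analytic case the same bound holds, and $\mu_m$ vanishes for $\sigma<\sigma_0/4$. Since $p>3/2$ and $N=n+40$, both cases give

$$
\int_{\mathcal S}\kappa\,\sigma^{-30}e^{-c\sigma t}\,|d\mu_m|\le C\|m\|_H\,\rho_{n+8}(t).\tag{A5}
$$

For a bounded holomorphic function $h$, apply Stokes' formula to $\tilde m(\eta)h(\eta-i\epsilon)$ and let $\epsilon\to0$. This gives

$$
\int_{\mathbb R}m\,h\,d\xi=\int_{\mathcal S}h\,d\mu_m.\tag{A6}
$$

**Lemma 2.** *Let $I$ be continuous and $f_0$ admissible. Let $w_\alpha(t)$ solve Eq. (4) with initial value $w_\alpha$. Then $f(t)$ is given by Eq. (5) with $w_\alpha(t)$ in place of $w_\alpha$, and*

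$$
R(t)=\frac1\pi\operatorname{Re}\int\!\!\int_{\mathcal S}w_\alpha(t,\eta)\,d\mu_{m_\alpha}(\eta)\,\nu(d\alpha).\tag{A7}
$$

*Proof.* For real $\eta$, write $v=-\dot\psi/\psi$. Spikes are then the zeros of a real solution of $\ddot\psi+(\eta+I)\psi=0$. Lyapunov's inequality [23] states that $\int|\eta+I|\,dt\ge4/l$ between consecutive zeros at distance $l$. Thus $k$ such gaps within a unit interval require $\int|\eta+I|\,dt\ge4k^2$. On an interval of length at most one, the number of spikes is therefore at most

$$
1+\tfrac12\Big(|\eta|+\int|I|\,dt\Big)^{1/2}.\tag{A8}
$$

By this bound, Lemma 1 and Fubini's theorem, it suffices to treat one term $m\,d\eta\,\mathcal L_{w(0)}$.

Multiply $m$ by $\zeta(|\xi|/L)$, and multiply $\tilde m$ by the Taylor sum of that cutoff. The bound on $d\mu_m$ remains valid uniformly in $L\ge1$. Also replace $w(0,\eta)$ by $w(0,\eta-i\epsilon)+\epsilon$, with $0<\epsilon<1/2$. The resulting solution of Eq. (4) is continuous up to the real axis, where its real part is positive. For these data the claim follows from the Lorentzian flux formula and Eq. (A6).

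Now let $\epsilon\to0$ and then $L\to\infty$. On the right of Eq. (A7), Lemma 1 bounds the integrand by $C(1+[w(0)])^3\kappa\sigma^{-13}$, so dominated convergence applies.

On the left, integrate against a continuous test function $\varphi$ with compact support in $t>0$. The sum of $\varphi$ over the spike times depends continuously on the initial phase, because the zeros of $\psi$ are simple. It is $O(\langle\eta\rangle^{1/2})$ by Eq. (A8). The initial voltage laws converge weakly for almost every $\eta$, so this side converges too.

The formula for $f(t)$ passes to the same limit, because the flow is a Möbius map that depends continuously on $\eta$. ∎

Lemma 2 and Eq. (A4) verify item 1 of Sec. II. For item 3, note that the normalized Poisson kernel $\mathsf P_r(\theta-\theta')$ is the law $\mathcal L_w$ for a constant $w$ with $|w|\le2/(1-r)$. A density $\mathsf f$ on the circle can be written as

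$$
\mathsf f(\theta)=\int_0^1\!\!\int_{-\pi}^{\pi}(1-r)^6\,\mathsf f_1(\theta')\,\mathsf P_r(\theta-\theta')\,d\theta'\,dr,
$$

where $\mathsf f_1$ is obtained by multiplying the $k$th Fourier coefficient of $\mathsf f$ by $(|k|+7)!/(6!\,|k|!)$. Nine derivatives make the Fourier series of $\mathsf f_1$ converge absolutely in $\|\cdot\|_H$. The factor $(1-r)^6$ then gives $\|f_0\|<\infty$.

### Proof of Theorem 1

For the solution starting at $w_\alpha$, we have $B\le(1+[w_\alpha])^3\sigma^{-12}$. Equations (A1), (A3), (A5) and (A7) show that $R$ is continuous in $t$ for each $\phi$, and that

$$
\|R(t)\|\le C(M)\|f_0\|,\qquad \|R_1(t)-R_2(t)\|\le C(M)\|f_0\|\int_0^t\|I_1-I_2\|\,ds .
$$

Here $R_1,R_2$ come from the same initial law and two inputs. Picard iteration in Eq. (3) gives a unique local solution, which continues as long as $M$ stays bounded.

On an interval of length at most one, let $S$ be the expected number of spikes, averaged over the ring. Equation (3) gives $\int\|I\|\,dt\le\|J\|S+\sup\|P\|$. Averaging Eq. (A8), we find

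$$
S\le1+\tfrac12\int|\eta|^{1/2}g\,d\eta+\tfrac12\big(\|J\|S+\sup\|P\|\big)^{1/2}.
$$

This bounds $S$, and hence $M$, independently of time and of $f_0$. The solution is therefore global and $R$ is bounded.

With the stated extension of $I$, we have $w^I(0)=w_*$. Equation (A3) gives

$$
|w_\alpha(t)-w^I(t)|\le C(1+[w_\alpha])^3\,[w_\alpha-w_*]\,\kappa\,\sigma^{-19}e^{-c\sigma t}.
$$

Since $\int\mu_{m_\alpha}\,d\nu=\mu_g$, Eqs. (A5) and (A7) yield Eq. (8). ∎

## Appendix B: Linear stability analysis of the stationary states

### Expansion of the firing rate

Let $I=I_*+y$ with $|y|\le1$, and put $W=w^I-w_*$. Then $\dot W=-2iw_*W+i(y-W^2)$, so

$$
W(t)=i\int_0^\infty e^{-2iw_*s}\,(y-W^2)(t-s)\,ds .
$$

Lemma 2 applied to $f_*$ gives $F[I_*]=\Phi(I_*)$. Hence

$$
F[I_*+y](t)=\Phi(I_*)+\int_0^\infty G(s)\,y(t-s)\,ds+Q[y](t),\tag{B1}
$$

where $Q$ is the contribution of $W^2$ and $G(s)=\pi^{-1}\operatorname{Re}\int ie^{-2iw_*s}\,d\mu_g$.

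By Eq. (A6), this last integral can be taken over the real axis against $g$. Its integrand is purely imaginary where $\eta+I_*<0$, which proves Eq. (10).

Lemma 1 gives $|e^{-2iw_*s}|\le C\sigma^{-3}e^{-c\sigma s}$. Since $|w_*|\le C\kappa$, Eq. (A5) gives

$$
|G(t)|+|\dot G(t)|\le C\rho_{n+8}(t).\tag{B2}
$$

For two inputs, Eq. (A3) gives

$$
|W_1-W_2|(t)\le C\sigma^{-3}\int_0^\infty e^{-c\sigma s}\,|y_1-y_2|(t-s)\,ds .
$$

In particular $|W(t)|\le C\sigma^{-4}\sup|y|$. By Cauchy–Schwarz, also $|W(t)|^2\le C\sigma^{-7}\int_0^\infty e^{-c\sigma s}|y(t-s)|^2ds$. The further convolution with $e^{-2iw_*s}$ costs a factor $C\sigma^{-4}$, after decreasing $c$. Applying Eq. (A5), we obtain

$$
|Q[y](t)|\le C\int_0^\infty\rho_{n+8}(s)\,|y(t-s)|^2\,ds,\tag{B3}
$$

$$
|Q[y_1]-Q[y_2]|(t)\le C\big(\sup|y_1|+\sup|y_2|\big)\int_0^\infty\rho_{n+8}(s)\,|y_1-y_2|(t-s)\,ds.\tag{B4}
$$

### Proof of Theorem 2

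The operator $\mathcal J$ maps $L^2$ into $X$ and is compact on both spaces. Thus $D(\lambda)$ has the same kernel in both.

For $\operatorname{Re}\lambda>0$ and $\operatorname{Im}\lambda\ne0$, Eq. (11) shows that $\operatorname{Im}\chi_\lambda(\phi)$ has the sign of $-\operatorname{Im}\lambda$ at every $\phi$. This remains true on the imaginary axis, where Plemelj's formula gives

$$
\operatorname{Im}\chi_{i\omega}=-\frac\omega4\,g\!\left(\frac{\omega^2}4-I_*\right).\tag{B5}
$$

Suppose $y=\mathcal J\chi_\lambda y$. Multiply by $\overline{\chi_\lambda y}$ and integrate. Since $\mathcal J$ is self-adjoint, $\int\overline{\chi_\lambda}\,|y|^2d\phi$ is real. For nonreal $\lambda$ this forces $y=0$.

For real $\lambda\ge0$, the function $\chi_\lambda$ is positive and continuous in $(\lambda,\phi)$. It decreases strictly in $\lambda$ from $\chi_0=\Phi'(I_*)$, and tends uniformly to zero. The positive eigenvalues of $\chi_\lambda^{1/2}\mathcal J\chi_\lambda^{1/2}$ are

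$$
a_j(\lambda)=\max_{\dim V=j}\ \min_{0\ne u\in V}\frac{\int\bar u\,\mathcal Ju\,d\phi}{\int|u|^2\chi_\lambda^{-1}\,d\phi}.
$$

Each is therefore continuous and decreases strictly to zero. Roots are the solutions of $a_j(\lambda)=1$. There is exactly one positive solution for each $j$ with $a_j(0)>1$, and none for any other $j$. At $\lambda=0$ the operator is $\mathcal A$. ∎

### The resolvent kernel

Let $\mathcal K(t)=\mathcal JG(t)$, acting on $X$. Define $\mathcal R$ by the Volterra equation $\mathcal R=\mathcal K+\mathcal K*\mathcal R$ on $t\ge0$.

Since $J$ is Lipschitz, $I_*$ is $C^1$. Put $u_\vartheta=I_\vartheta'$. Differentiating Eq. (9) gives $D(0)u_0=0$. For a bump, define $\ell(y)=c_0\int\chi_0u_0y\,d\phi$, with $c_0>0$ chosen so that $\ell(u_0)=1$. The symmetry of $\mathcal J$ gives

$$
\ell(D(\lambda)y)=c_0\int(\chi_0-\chi_\lambda)\,u_0\,y\,d\phi.\tag{B6}
$$

In particular $\ell D(0)=0$. By Eq. (B5), $\partial_\lambda\chi_\lambda=-g(-I_*)/4$ at $\lambda=0$, so

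$$
\ell(D'(0)u_0)=\frac{c_0}4\int g(-I_*)\,u_0^2\,d\phi>0.\tag{B7}
$$

**Lemma 3.** *At a rate-stable state, $\mathcal R(t)=\Pi+O(\rho_{n+4}(t))$ in operator norm. Here $\Pi=0$ for an SHS, and the range of $\Pi$ is spanned by $u_0$ for a bump. At a rate-unstable state with largest root $\lambda_1$, we have $\|\mathcal R(t)\|\le Ce^{3\lambda_1t/2}$.*

*Proof.* By Eq. (B2), the transform $\hat{\mathcal K}=1-D$ is holomorphic for $\operatorname{Re}\lambda>-\gamma$ and is $C^{n+6}$ up to the boundary. One integration by parts shows that it and these derivatives are $O(1/|\lambda|)$.

Assume rate-stability. Let $\Pi_0y=\ell(y)u_0$ for a bump, and let $\Pi_0=0$ for an SHS. The function

$$
\tilde D(\lambda)=D(\lambda)\left(1+\frac{\Pi_0}\lambda\right)=D(\lambda)+\frac{D(\lambda)-D(0)}{\lambda}\,\Pi_0
$$

is $C^{n+5}$, differs from the identity by a compact operator, and tends to the identity at infinity. By Theorem 2 it is invertible for $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$.

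It is also invertible at $0$. For an SHS this again follows from Theorem 2. For a bump, suppose $D(0)y+\ell(y)D'(0)u_0=0$. Applying $\ell$ and Eq. (B7) gives $\ell(y)=0$. Then $D(0)y=0$, so $y$ is a multiple of $u_0$ and must vanish.

In the analytic case, decrease $\gamma<1$ so that $\tilde D$ is invertible for $\operatorname{Re}\lambda\ge-\gamma$. In both cases $D^{-1}=(1+\Pi_0/\lambda)\tilde D^{-1}$. Put $\Pi=\Pi_0\tilde D(0)^{-1}$ and

$$
H(\lambda)=D(\lambda)^{-1}-1-\hat{\mathcal K}(\lambda)-\frac{\Pi}{\lambda(\lambda+1)} .
$$

The singularity at zero cancels. Thus $H$ is holomorphic in the open half-plane and $C^{n+4}$ up to its boundary. Since $D^{-1}-1-\hat{\mathcal K}=\hat{\mathcal K}^2D^{-1}$, the function $H$ and these derivatives are $O(|\lambda|^{-2})$.

Shift the Laplace inversion contour to $\operatorname{Re}\lambda=-\gamma$ and integrate by parts $n+4$ times. This gives

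$$
\mathcal R(t)=\mathcal K(t)+(1-e^{-t})\Pi+O(\rho_{n+4}(t)),
$$

as required. In the unstable case, invert $\hat{\mathcal K}^2D^{-1}$ along $\operatorname{Re}\lambda=3\lambda_1/2$. By Theorem 2, there are no roots on or to the right of this line. ∎

## Appendix C: Nonlinear stability and instability

### Proof of Theorem 3(a)

We give the proof for a bump. For an SHS, set $\vartheta=0$ and $u_\vartheta=0$, and omit the steps involving $\ell$.

*A linear estimate.* The kernel $\mathcal K_\vartheta$ at $I_\vartheta$ is conjugate to $\mathcal K$ by a rotation, so all bounds are uniform in $\vartheta$. Suppose $z(t)=z_-$ for $t<0$, and

$$
z(t)=\int_0^\infty\mathcal K_\vartheta(s)\,z(t-s)\,ds+h(t)\qquad(0\le t\le T),\tag{C1}
$$

with $\|z_-\|\le a$ and $\|h(t)\|\le a\rho_{n+1}(t)$. Put $\tilde h(t)=h(t)+\int_t^\infty\mathcal K_\vartheta(s)z_-\,ds$. Then $\|\tilde h(t)\|\le Ca\rho_{n+1}(t)$ and $z=\tilde h+\mathcal R_\vartheta*\tilde h$.

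Apply Lemma 3, and write $\int_0^t\tilde h=\int_0^T\tilde h-\int_t^T\tilde h$ in the term containing $\Pi$. We obtain a scalar $c_T$ such that

$$
\|z(t)-c_Tu_\vartheta\|\le Ca\,\rho_n(t)\quad(0\le t\le T),\qquad |c_T|\le Ca,\tag{C2}
$$

with $C$ independent of $T$.

*Choice of the angle.* Extend the solution by $I_*$ for $t<0$. Theorem 1 gives

$$
I=\mathcal JF[I]+b,\qquad \|b(t)\|\le C\varepsilon\,\rho_{n+1}(t).
$$

The function $\vartheta\mapsto\ell(I_\vartheta)$ is $C^1$, with derivative $1$ at zero. While $I(T)$ is close to $I_*$, the condition $\ell(I(T)-I_\vartheta)=0$ therefore defines a small angle $\vartheta(T)$, continuous in $T$. Set

$$
Z(T)=|\vartheta(T)|+\sup_{0\le t\le T}\frac{\|I(t)-I_{\vartheta(T)}\|}{\rho_n(t)} .
$$

This function is continuous, and $\|I(T)-I_*\|\le CZ(T)$. Since $I(0)=I_*+b(0)$, we have $Z(0)\le C\varepsilon$.

*Closing the estimate.* Fix $T$ with $Z=Z(T)$ small, and write $\vartheta=\vartheta(T)$ and $z=I-I_\vartheta$. Expand $F$ at $I_\vartheta$. Then $z$ solves Eq. (C1) with $z_-=I_*-I_\vartheta$ and $h=b+\mathcal JQ[z]$. Since $\rho_n^2\le\rho_{n+1}$, Eq. (B3) gives

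$$
\|h(t)\|\le C(\varepsilon+Z^2)\,\rho_{n+1}(t).
$$

Because $\int_0^\infty\mathcal K_\vartheta(s)u_\vartheta\,ds=u_\vartheta$, the function $z+\vartheta u_\vartheta$ solves the same equation. Its value in the past is $I_*-I_\vartheta+\vartheta u_\vartheta=o(|\vartheta|)$. Equation (C2) therefore yields

$$
\|z(T)+\vartheta u_\vartheta\|\le C(\varepsilon+Z^2)+o(|\vartheta|).
$$

Apply $\ell$, using $\ell(z(T))=0$ and $\ell(u_\vartheta)\ge1/2$. For small $Z$ we find $|\vartheta|\le C(\varepsilon+Z^2)$.

We may now apply Eq. (C2) to $z$ itself, with $a=C(\varepsilon+Z^2)$. The condition $\ell(z(T))=0$ gives $|c_T|\le Ca\rho_n(T)$. As $\rho_n$ is decreasing, $\|z(t)\|\le Ca\rho_n(t)$ on $[0,T]$. We have shown that

$$
Z(T)\le C\big(\varepsilon+Z(T)^2\big)
$$

whenever $Z(T)$ is below a fixed constant. For small $\varepsilon$, continuity implies $Z(T)\le2C\varepsilon$ for all $T$.

Let $\vartheta$ be a limit of $\vartheta(T_k)$ along a sequence $T_k\to\infty$. Passing to the limit at each fixed $t$ proves Eq. (12) for $I$. Equations (8) and (B1)–(B3) then prove it for $R$.

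*Weak convergence.* By Eq. (A3), $w_\alpha(t,\eta)\to\sqrt{\eta+I_\vartheta}$ at every point of $\mathcal S$. For integers $k\ge0$,

$$
\int(1+iv)^{-k}\,d\mathcal L_w=(1+w)^{-k},
$$

and this has modulus at most $1$. Take $\varphi\in C_c^\infty(\mathbb R)$ and apply Eq. (A6), with the smooth extension, to the weight $\varphi m_\alpha$. By dominated convergence, $\int\varphi(\eta)(1+iv)^{-k}\,df(\phi,t)$ tends to its stationary value.

The functions $(1+iv)^{-k}$ and their conjugates span the trigonometric polynomials in $\theta$. Since the marginal $g$ is fixed, weak convergence follows. ∎

### Proof of Theorem 3(b)

Let $t_1$ be the end of the given interval, and take $\delta\le1/2$. Lemma 1 gives $|w_\alpha(t)|\le C\kappa/\sigma$ for $t\ge1$, independently of $\alpha$ and $f_0$. Compare $w_\alpha$ with $w_*$ by Eq. (A3), starting at $t_1-1/(2\delta)$. Combining the two bounds,

$$
[w_\alpha(t_1)-w_*]\le C\delta+C\sup_{0<\sigma<1}\min\big(\sigma^3,e^{-c\sigma/\delta}\big).
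$$

The right side tends to zero with $\delta$. By Lemma 2, $f(t_1)$ is admissible, and $d(f(t_1),I_*)$ is at most $CL$ times this quantity. Part (a) applies from time $t_1$. ∎

### Proof of Theorem 3(c)

Let $\lambda_1>0$ be the largest root, and let $u\ne0$ be a real element of $\ker D(\lambda_1)$. For $t\le0$, seek $y=ae^{\lambda_1t}u+z$, with $a>0$ small and

$$
z(t)=\mathcal JQ[y](t)+\int_0^\infty\mathcal R(s)\,\mathcal JQ[y](t-s)\,ds .
$$

Use the norm $\sup_{t\le0}e^{-2\lambda_1t}\|z(t)\|$ on continuous functions. By Lemma 3, $e^{-2\lambda_1s}\|\mathcal R(s)\|$ is integrable. On the ball of radius $a$, Eq. (B3) bounds the right side by $Ca^2$, and Eq. (B4) bounds its Lipschitz constant by $Ca$. For small $a$ there is thus a fixed point, of norm $O(a^2)$. By Eq. (B1), $I=I_*+y$ satisfies $I=\mathcal JF[I]$ for all $t\le0$.

Start the network at a time $t_0<0$ from $g\,d\eta\,\mathcal L_{w^I(t_0)}$. By Lemma 2 and uniqueness, its input on $[t_0,0]$ is $I$. By Eq. (A4), the size (6) of this initial perturbation tends to zero as $t_0\to-\infty$. However,

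$$
I(0)=I_*+au+O(a^2),
$$

independently of $t_0$. This proves the claim for an SHS.

For a bump, Eq. (B6) gives $\ell(D(\lambda_1)u_0)>0$, so $u$ is not a multiple of $u_0$. The rotations of $I_*$ form an embedded closed $C^1$ curve in $X$, with tangent $u_0$ at $I_*$. For small $a$, the point $I(0)$ is therefore at distance at least $ca$ from this curve. ∎

## Appendix D: Decay rates

*Proof of Proposition 4(a).* Eliminating the voltage from the linearized equations gives

$$
\left[\frac{(\lambda-2V_*)^2}{2R_*}+2\pi^2R_*\right]u=\mathcal Ju,\qquad 2V_*=-\frac{\Delta}{\pi R_*}.
$$

Here $u\ne0$, since $u=0$ forces the voltage component to vanish too. Multiply by $\bar u$, integrate, and take imaginary parts:

$$
\operatorname{Im}\lambda\int(\operatorname{Re}\lambda-2V_*)\,\frac{|u|^2}{R_*}\,d\phi=0 .
$$

For nonreal $\lambda$ this is Eq. (14). ∎

*Proof of Proposition 4(b).* Substituting $E=k^2$ in Eq. (11) gives

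$$
\lambda^2\chi_\lambda=\frac2\pi\int_{\mathbb R}k^2g(k^2-I_*)\,\frac{\lambda}{\lambda+2ik}\,dk .
$$

Shift the contour to $k=x-ic\langle x\rangle$, $x\in\mathbb R$, with $c>0$ so small that $k^2-I_*$ stays in the domain of $g$. For $\operatorname{Re}\lambda>0$ the pole lies above the real axis and is not crossed.

On the new contour, $|\lambda+2ik|\ge c'|\lambda|$ for $\lambda$ in a narrow sector around the positive imaginary axis. Indeed, either the imaginary part of $\lambda+2ik$ has modulus at least $\operatorname{Im}\lambda/2$, or $|x|\ge\operatorname{Im}\lambda/4$ and its real part is at least $c\operatorname{Im}\lambda/4$. The integral thus continues $\chi_\lambda$ to this sector.

Dominated convergence gives $\lambda^2\chi_\lambda\to2R_*$ as $|\lambda|\to\infty$ there. Cauchy's estimate then gives $\lambda^3\partial_\lambda\chi_\lambda\to-4R_*$ in a smaller sector. By the intermediate value theorem, $J_K\operatorname{Re}\chi_{i\omega}=1$ has a solution with $\omega^2\sim2R_*|J_K|$.

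Put $\Gamma=\omega^4g(\omega^2/4-I_*)/(16R_*)$. Then $0<\Gamma=O(\omega^{4-2p})=o(\omega)$. Equation (B5) and the derivative asymptotics give, uniformly for $|z|\le2\Gamma$,

$$
\chi_{i\omega+z}-\frac1{J_K}=-\frac{4iR_*}{\omega^3}\,\big(z+\Gamma+o(\Gamma)\big).
$$

Rouché's theorem yields a zero $z=-(1+o(1))\Gamma$, which is Eq. (15). ∎

## References

[1] H. R. Wilson and J. D. Cowan, Kybernetik **13**, 55 (1973).

[2] S. Amari, Biol. Cybern. **27**, 77 (1977).

[3] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008); **19**, 023117 (2009).

[4] E. Montbrió, D. Pazó, and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[5] C. R. Laing, Phys. Rev. E **90**, 010901(R) (2014).

[6] J. M. Esnaola-Acebes, A. Roxin, D. Avitabile, and E. Montbrió, *Synchrony-induced modes of oscillation of a neural field model*, arXiv:1708.08672.

[7] H. Schmidt and D. Avitabile, *Bumps and oscillons in networks of spiking neurons*, arXiv:1911.02437.

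[8] O. Omel'chenko and C. R. Laing, Proc. R. Soc. A **478**, 20210817 (2022); *Activity patterns in ring networks of quadratic integrate-and-fire neurons with synaptic and gap junction coupling* (2024).

[9] B. Pietras and A. Daffertshofer, Chaos **26**, 103101 (2016).

[10] B. Pietras, R. Cestnik, and A. Pikovsky, *Exact finite-dimensional description for networks of globally coupled spiking neurons*, arXiv:2209.00922.

[11] D. Hansel and G. Mato, Neural Comput. **15**, 1 (2003).

[12] V. Klinshov, S. Kirillov, and V. Nekorkin, Phys. Rev. E **103**, L040302 (2021).

[13] V. Pyragas and K. Pyragas, Phys. Rev. E **105**, 044402 (2022).

[14] B. Pietras and E. Montbrió, *Heterogeneous populations of quadratic integrate-and-fire neurons: on the generality of Lorentzian distributions*, arXiv:2409.18278.

[15] R. Gast, S. Takasu, H. Schmidt, and A. Kennedy, *A multi-ensemble mean-field reduction method for networks of globally coupled phase oscillators with arbitrary parameter distributions*, arXiv:2607.09516.

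[16] O. Penrose, Phys. Fluids **3**, 258 (1960).

[17] C. Mouhot and C. Villani, Acta Math. **207**, 29 (2011).

[18] Q. Cormier, E. Tanré, and R. Veltz, *Long time behavior of a mean-field model of interacting neurons*, arXiv:1810.08562.

[19] H. Dietert, B. Fernandez, and D. Gérard-Varet, *Landau damping to partially locked states in the Kuramoto model*, arXiv:1606.04470.

[20] H. Dietert, *Stability of partially locked states in the Kuramoto model through Landau damping with Sobolev regularity*, arXiv:1707.03475.

[21] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations* (McGraw-Hill, 1955), Ch. 9.

[22] B. Helffer and J. Sjöstrand, in *Schrödinger Operators*, Lecture Notes in Physics **345** (Springer, 1989); E. B. Davies, *Spectral Theory and Differential Operators* (Cambridge University Press, 1995), Ch. 2.

[23] P. Hartman, *Ordinary Differential Equations* (Wiley, 1964), Ch. XI, Sec. 5.
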